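# Extinction times in matrix games: five regimes for symmetric games and a stretched-exponential regime beyond them

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether coexistence is governed by selection or by chance is commonly read off from the growth of the extinction time $T$ with the population size $N$. At most logarithmic growth and exponential growth are attributed to selection, power laws to neutrality. We ask whether these alternatives are exhaustive for pairwise games with fixed payoffs. For symmetric payoff matrices, in the diffusion approximation, they are. For any number of strategies, and without genericity assumptions, the quasi-stationary extinction time is of order $1$, $N^{1/3}$, $N^{1/2}$ or $N$, or is exponentially large, and an algebraic criterion decides which. For general payoff matrices they are not. We give a family of neutrally stable five-strategy games for which $\ln T=(I+o(1))\sqrt N$, with an explicit $I>0$, both in the Moran process and in its diffusion approximation. These games have no interior attractor.

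## 1. Introduction

In a finite population without mutation, every polymorphism comes to an end. Communities differ in how long this takes. Cremer, Reichenbach and Frey [1], building on [2, 3], made this the basis of a general diagnostic. If the extinction time $T$ grows logarithmically with the population size $N$, selection destroys coexistence. If it grows exponentially, selection protects coexistence. A power law $T\sim N^\gamma$ indicates neutral evolution. For two-strategy dilemmas they found the exponents $1$ and $1/2$ and located the edges between the regimes.

Two questions remain for games with more strategies. Do the three alternatives cover all cases, and which exponents occur? One-dimensional processes are well understood [2, 4]. Conservative cyclic games with three or four strategies have extinction times of order $N$ [5], and an interior attractor gives exponential times under large deviation hypotheses [6]. For gradient diffusions on compact manifolds, relaxation times are determined by a barrier height up to polynomial factors [7], which leaves the exponents open when there is no barrier.

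We first settle both questions for symmetric games, in the diffusion description used in [1] and for the lifetime of the quasi-stationary state. This class contains all two-strategy games and the classical model of viability selection on any number of alleles. Exactly five regimes occur (Theorem 1). One of them, $T\sim N^{1/3}$, has no two-strategy counterpart.

We then show that the classification fails without symmetry, already for five strategies, and in the exact Moran process as well (Theorem 2). The games are obtained from rock–paper–scissors by splitting two of its strategies. They are neutrally stable, which would suggest $T\sim N$. We prove that $T=\exp[(I+o(1))\sqrt N]$ and compute $I$.

Stretched-exponential times have been reported on scale-free networks [8], in fluctuating environments [9], and for noise-induced chaotic transients [10]. We know of no earlier example for a fixed matrix game in a well-mixed population. As in [10], escape requires a long stay near unstable orbits. The square root is familiar from diffusion with resetting [11], and the link between escape rates and unstable exponents goes back to Kifer [12]. For symmetric games we use vector-field estimates of the kind known for Witten Laplacians [13].

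## 2. Models and Theory

Positive constants $c,C$ may depend on the game, but not on $N$. We write $f\asymp g$ when $cg\le f\le Cg$ for large $N$.

### 2.1 Matrix games

A game with $d\ge2$ strategies is a payoff matrix $A=(a_{kl})$. The composition $x$ of the population lies in the simplex $\Delta$, and selection acts through the replicator field
$$X_k(x)=x_k\,[(Ax)_k-x^TAx].$$
We write $XG$ for the derivative of a function $G$ along $X$. On the tangent space $V=\{v:\sum_kv_k=0\}$ we use the norm $\|v\|_x^2=\sum_kv_k^2/x_k$.

**Symmetric games.** Here $A=A^T$, and we put $Q(v)=v^TAv$. Adding a constant to a column of $A$ does not change $X$, so every two-strategy game may be taken symmetric.

A state $p\in\Delta$ is *balanced* if all entries of $Ap$ are equal, including those of absent strategies. Let $V_p$ consist of the vectors in $V$ that vanish wherever $p$ does. A balanced state is *stable* if $Q\le0$ on $V_p$, and *strictly stable* if $Q<0$ on $V_p\setminus\{0\}$. These two notions involve only the strategies present in $p$. In particular, a balanced vertex counts as strictly stable.

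We often use the following fact. If $Q\le0$ on a subspace containing $v$, and $Q(v)=0$, then $w^TAv=0$ for all $w$ in that subspace.

**Tagged rock–paper–scissors.** Split the first two strategies of rock–paper–scissors into variants with tags $\sigma=\pm1$, and give the third the tag $\sigma=0$. The five resulting strategies have payoffs
$$a_{(i,\sigma),(j,\sigma')}=sR_{ij}+\sigma\sigma'M_{ij},\qquad R=\begin{pmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{pmatrix}.\tag{1}$$
Here $s>0$, and $M$ is a $2\times2$ matrix with $M+M^T$ negative definite.

Let $y_i$ be the total frequency of type $i$. For $i=1,2$ let $z_i=x_{(i,+)}-x_{(i,-)}$ and $\zeta_i=z_i/y_i$. The state $p=(\frac16,\frac16,\frac16,\frac16,\frac13)$ satisfies $Ap=A^Tp=0$. Hence the usual relative entropy [14] obeys
$$H(x)=\sum_kp_k\ln\frac{p_k}{x_k},\qquad XH=z^TMz\le-c|z|^2.\tag{2}$$

The plane $\Pi=\{z=0\}$ is invariant and carries the rock–paper–scissors field $X_0$. For each $h>0$, its intersection with $\{H=h\}$ is a periodic orbit. We call it the cycle at level $h$, and denote time averages over it by $\langle\cdot\rangle_h$. Thus $p$ is Lyapunov stable but not attracting. There is no interior attractor: by (2) it would meet $\Pi$, and it would then contain all the cycles, which extend to the boundary.

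The exact equation $\dot\zeta_i=(1-\zeta_i^2)(Mz)_i$ and the symmetry $z\mapsto-z$ give, on compact subsets of the interior,
$$\dot y=X_0(y)+O(|z|^2),\qquad\dot\zeta=B(y)\zeta+O(|z|^3),\qquad B(y)=M\,\mathrm{diag}(y_1,y_2).\tag{3}$$
Since $\operatorname{tr}B<0$, the system $\dot\zeta=B\zeta$ has at most one positive Floquet exponent along the cycle at level $h$. Let $\Lambda(h)$ be this exponent, or zero if there is none. It is continuous and bounded. Define
$$D(h)=\big\langle\|x-p\|_x^2\big\rangle_h=\Big\langle\frac19\sum_i\frac1{y_i}-1\Big\rangle_h,\qquad I=\int_0^\infty\sqrt{\frac{\Lambda(h)}{D(h)}}\;dh.\tag{4}$$
Jensen's inequality gives
$$\|x-p\|_x^2=\sum_k\frac{p_k^2}{x_k}-1\ge e^{H(x)}-1.\tag{5}$$
As $\int_0^\infty(e^h-1)^{-1/2}dh=\pi$, the constant $I$ is finite.

### 2.2 The evolutionary dynamics

We use the two descriptions of [1]. In the *Moran process* there are $n_k=Nx_k$ individuals with strategy $k$. Their fitness is $f_k=1+[(An)_k-a_{kk}]/(N-1)$. An individual of type $l$ is replaced by one of type $k$ at rate $(f_k/\bar f)\,n_kn_l/N$, where $\bar f$ is the mean fitness.

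For this process we assume $|a_{kl}|\le1/2$. Dropping the factor $1/\bar f$ is then a time change that alters extinction times by a factor of at most two. We drop it in the proofs and call the resulting generator $L$.

The *diffusion approximation* has the generator
$$L=X+\frac1N\sum_{k<l}x_kx_l(\partial_k-\partial_l)^2.$$

To treat both together, put $\omega_k=1$ for the diffusion and $\omega_k=1+(Ax)_k$ for the Moran process. With $\partial_{kl}=\partial_k-\partial_l$, let
$$\mathcal AG=\frac12\sum_{k\ne l}\omega_kx_kx_l\,\partial_{kl}^2G,\qquad\Gamma(F,G)=\frac12\sum_{k\ne l}\omega_kx_kx_l\,\partial_{kl}F\,\partial_{kl}G,$$
and $\Gamma(G)=\Gamma(G,G)$. Suppose that the second and third derivatives of $G$ are $O(N)$ and $O(N^{3/2})$, and that $b=1+|\nabla G|/\sqrt N$ is $O(N^{1/4})$. A jump then changes $G$ by $O(b/\sqrt N)$, and Taylor expansion yields
$$e^{-G}Le^G=XG+\frac{\mathcal AG+\Gamma(G)}N+O(b^3N^{-1/2}).\tag{6}$$
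For the diffusion there is no error term.

In the tagged game we have, on $\Pi$, $\Gamma(H)=\|x-p\|_x^2$ for the diffusion. For the Moran process there is an additional term $-\frac12X\sum_kp_k^2/x_k$, whose average vanishes. In both cases,
$$\langle\Gamma(H)\rangle_h=D(h).\tag{7}$$

### 2.3 Extinction times

Let $\tau$ be the first time at which a strategy is lost. Let $\lambda$ be the principal eigenvalue of $-L$ with absorption at $\tau$. For the diffusion, this means the limit of the principal Dirichlet eigenvalues of smooth domains exhausting the interior. We call
$$T=1/\lambda$$
the *quasi-stationary extinction time*. For a finite chain it is the mean of $\tau$ in the quasi-stationary distribution. It does not include an initial transient, so the logarithmic regime of [1] appears here as $T\asymp1$.

Two elementary bounds will be used. If, from some state, the process stays in a compact part of the interior up to each time $t$ with probability at least $e^{-at}$, then $T\ge1/a$. If $\mathbb P_x(\tau\le t)\ge q$ for all $x$, then $T$ and all $\mathbb E_x\tau$ are at most $t/q$.

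### 2.4 Analytical bounds for symmetric games

In this subsection $A$ is symmetric and $L$ is the diffusion generator. It is reversible with respect to $d\nu=e^{Nx^TAx/2}\,dx/\prod_kx_k$. Therefore
$$\lambda=\inf_u\frac{\mathcal E(u)}{\int u^2d\nu},\qquad\mathcal E(u)=\frac1N\int\Gamma(u)\,d\nu,$$
where $u$ is smooth with compact support in the interior. The Cauchy–Schwarz inequality gives $(\partial_vu)^2\le\|v\|_x^2\,\Gamma(u)$ for $v\in V$.

**Lemma 1.** *If $v\in V$, $\sum_k|v_k|=1$ and $Q(v)\ge0$, then $\lambda\ge\max\{1/(4N),\sqrt{Q(v)/(2N)}\}$.*

*Proof.* Along a line $x+tv$ through an interior point, consider the polynomial
$$\varpi(t)=\sum_kv_k^2\prod_{l\ne k}(x_l+tv_l).$$
For non-real $t$, the nonzero terms of $\sum_kv_k^2/(x_k/t+v_k)$ have imaginary parts of the same strict sign. So $\varpi$ has only real roots, and $(\ln\varpi)''\le0$. The weight $\rho=e^{Nx^TAx/2}/\varpi$ along the line thus satisfies $(\ln\rho)''\ge NQ(v)$.

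Let $r=\min_kx_k/|v_k|\le1$, the parameter distance from a point to the nearer end of the segment. Substitute $g=u\sqrt\rho$ and apply Hardy's inequality:
$$\int u'^2\rho=\int g'^2+\Big[\tfrac14(\ln\rho)'^2+\tfrac12(\ln\rho)''\Big]g^2\ge\int\Big[\frac1{4r^2}+\frac{NQ(v)}2\Big]u^2\rho.$$
Now $\Gamma(u)\,d\nu\ge u'^2\rho\,dx$, and $\rho\,dx=d\nu/\|v\|_x^2\ge r\,d\nu$. Integrating over all parallel lines gives $\lambda\ge\inf_{0<r\le1}[1/(4Nr)+rQ(v)/2]$. ∎

The remaining lower bounds are local. We write $F\preceq\mathcal E$ *at $p$* if
$$\int Fu^2d\nu\le C\,\mathcal E(u)+\frac CN\int u^2d\nu$$
for all large $N$ and all test functions supported in a fixed neighbourhood of $p\in\Delta$.

A fixed smooth partition of unity, $\sum_j\vartheta_j^2=1$, satisfies $\sum_j\mathcal E(\vartheta_ju)\le\mathcal E(u)+(C/N)\int u^2d\nu$. Consequently, for $0\le\gamma<1$,
$$N^{-\gamma}\preceq\mathcal E\text{ at every }p\in\Delta\quad\Longrightarrow\quad\lambda\ge cN^{-\gamma}.\tag{8}$$

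**Lemma 2.** *Let $p\in\Delta$.*

*(a) If $p$ is not a stable balanced state, then $1\preceq\mathcal E$ at $p$.*

*(b) If $p$ is stable and some $v\in V_p$ has $Q(v)=0$ and non-constant $Av$, then $N^{-1/3}\preceq\mathcal E$ at $p$.*

*(c) If $p$ is balanced, $Q\le0$ on $V$, and no interior state is balanced, then $N^{-1/2}\preceq\mathcal E$ at $p$.*

*Proof.* For a smooth $V$-valued field $Y$ we have $\Gamma(u)/N+N\|Y\|_x^2u^2\ge-\partial_Y(u^2)$. Integration by parts gives
$$\mathcal E(u)\ge\int\Big[\operatorname{div}Y-\sum_k\frac{Y_k}{x_k}+N\,Y^TAx-N\|Y\|_x^2\Big]u^2d\nu.\tag{9}$$

Fix $i$ with $p_i>0$. For $j\ne i$ put $w=e_j-e_i$ and $\delta=w^TAx$. The choice $Y=\eta x_j\delta w$, with small $\eta>0$, gives $Nx_j\delta^2-Cx_j\preceq\mathcal E$. The choice $Y=-w/(2N)$ gives $1/(4Nx_j)-\delta/2\preceq\mathcal E$. Since $\delta\le1/(4Nx_j)+Nx_j\delta^2$, these combine to
$$\frac1{Nx_j}+Nx_j\delta^2-Cx_j\preceq\mathcal E.\tag{10}$$

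For $v\in V_p$ put $\beta=v^TAx$ and take $Y=\eta\beta v$. The second term in (9) is $O(|\beta|)$, which is absorbed by $N\beta^2$ at the price of $O(1/N)$. Hence
$$Q(v)+\tfrac12N\beta^2\preceq\mathcal E.\tag{11}$$

(a) If $p$ is not balanced, choose $j$ with $\delta(p)\ne0$. The left side of (10) is then at least a positive constant near $p$, for large $N$. If $p$ is balanced but not stable, use (11) with $Q(v)>0$.

(b) The vector $Av$ is constant on the support of $p$. So there is $j$ with $p_j=0$ and $w^TAv\ne0$. Changing the sign of $v$ if necessary, assume $w^TAv>0$.

Take $Y=\sqrt{x_j}\,\delta v$. Then $\operatorname{div}Y=\sqrt{x_j}\,w^TAv$. The second term in (9) is $O(\sqrt{x_j}|\delta|)$, and $\delta(p)=0$. Therefore
$$c\sqrt{x_j}-CN(x_j\delta^2+\beta^2)\preceq\mathcal E.$$
Add large multiples of (10) and (11), and shrink the neighbourhood so that $\sqrt{x_j}$ absorbs the multiple of $x_j$. This gives $\sqrt{x_j}+1/(Nx_j)\preceq\mathcal E$. The left side is at least $N^{-1/3}$.

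(c) Let $\mathcal C=\{v\in V:v_k\le0\text{ whenever }p_k=0\}$. We claim that some $v\in\mathcal C$ has $Av\ge0$ and $Av\ne0$.

Otherwise the polyhedral cone $A\mathcal C$ is disjoint from $\Delta$. Strict separation gives a positive vector $q$, which we normalize to lie in $\Delta$, with $q^TAv\le0$ for all $v\in\mathcal C$. Taking $v=p-q$ gives $Q(q-p)\ge0$. Then $A(q-p)$ is constant, so $q$ is an interior balanced state. This contradiction proves the claim.

For such a $v$, the vector $Av$ vanishes on the support of $p$, because $p^TAv=0$. It is thus non-constant, so $Q(v)<0$. Hence some $j$ has $(Av)_j>0>v_j$. With $Y=\eta v/N$ and $\eta$ small, the bracket in (9) is
$$\eta\,v^TAx+\frac\eta N\sum_k\frac{-v_k-\eta v_k^2}{x_k}\ \ge\ c\Big(x_j+\frac1{Nx_j}\Big)-\frac CN.$$
Since $x_j+1/(Nx_j)\ge2N^{-1/2}$, this proves (c). ∎

**Lemma 3.** *One always has $\lambda\le C$. A stable balanced state gives $\lambda\le CN^{-1/3}$, and a strictly stable one gives $\lambda\le CN^{-1/2}$. If the state is interior, these bounds improve to $C/N$ and $e^{-cN}$, respectively.*

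*Proof.* Let $\vartheta_1$ be a bump function supported in $[1,2]$. The test function $\prod_{j\ge2}\vartheta_1(Nx_j)$ gives $\lambda\le C$, because the density of $\nu$ varies by a bounded factor on its support.

Let $p$ be stable, and let $J=\{j:p_j=0\}$. Split $V_p=V^-\oplus V^0$, where $V^0$ is the null space of $Q$ on $V_p$ and $Q$ is negative definite on $V^-$. For $j\in J$ choose $\xi_j\in e_j-p+V^-$ with $\xi_j^TAv=0$ for all $v\in V^-$. In the coordinates
$$x=p+v+w+\sum_{j\in J}x_j\xi_j,\qquad v\in V^-,\quad w\in V^0,$$
we have
$$x^TAx-p^TAp=Q(x-p)=Q(v)+O(|w||x_J|+|x_J|^2).$$
With a cutoff $\vartheta$ equal to one near zero, and a small fixed $r$, take
$$u=\vartheta(|v|/r)\,\vartheta(|w|/r')\prod_{j\in J}\vartheta_1(x_j/\epsilon).$$

If $J\ne\emptyset$, choose $\epsilon=N^{-2/3}$ and $r'=N^{-1/3}$. If in addition $V^0=0$, choose $\epsilon=N^{-1/2}$ instead. In either case $\Gamma(u)\le C/\epsilon$. On the support of $u$, the density of $\nu$ is proportional to $e^{NQ(v)/2}$ up to a bounded factor. Thus $\lambda\le C/(N\epsilon)$.

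If $J=\emptyset$, choose $r'=r$. Then $\Gamma(u)\le C$ and $\lambda\le C/N$. If also $V^0=0$, then $\Gamma(u)$ vanishes near $v=0$, and the quotient is exponentially small. ∎

### 2.5 Barriers against extinction in the tagged game

We now turn to the game (1). The arguments of this subsection and the next apply to both processes. We use repeatedly that, on an annulus of cycles, a smooth function with zero cycle averages equals $X_0\chi$ for some smooth $\chi$.

**Lemma 4.** *Suppose $\Lambda>4\varepsilon>0$ on $[h_-,h_+]\subset(0,\infty)$, and let $\Phi'=\sqrt{(\Lambda-4\varepsilon)/D}$. For large $N$ there is a function $G=\sqrt N\,\Phi(H)+O(\ln N)$, with derivatives of order $j=1,2,3$ bounded by $CN^{j/2}$, such that*
$$Le^G\le-\varepsilon e^G\qquad\text{on }\{h_-\le H\le h_+\}.$$

*Proof.* On a slightly larger annulus of cycles, the two Floquet multipliers have different moduli, so they are real and simple. There is thus a smooth nonzero covector $\ell(y)$, defined up to sign, with $\frac d{dt}(\ell\cdot\zeta)=\Lambda\,\ell\cdot\zeta$ along the linearization of (3).

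On each cycle let $\varsigma>0$ be the periodic solution of
$$\dot\varsigma=2(\Lambda-\varepsilon)\varsigma-4\Gamma(\ell\cdot\zeta).$$
Put $g=\ell\cdot\zeta/\sqrt\varsigma$, and let $q(y)$ be the value of $\Gamma(g)$ on $\Pi$. Using $\langle\dot\varsigma/\varsigma\rangle_h=0$, we obtain
$$Xg=(2q+\varepsilon)g+O(|z|^3),\qquad\langle2q\rangle_h=\Lambda-\varepsilon.$$
By (7) there is a smooth $\chi(y)$ with
$$X_0\chi+\Phi'^2\,\Gamma(H)=2q-3\varepsilon\qquad\text{on }\Pi.\tag{12}$$

Let $\psi(r)=m\ln(1+r^2/m)$. For large fixed $m$ and all $r$,
$$-(2q+\varepsilon)r\psi'+q(\psi'^2-\psi'')\le-2q+\varepsilon.\tag{13}$$
Indeed $\psi'^2\le2r\psi'$, so it suffices that $\varepsilon r\psi'+q\psi''\ge2q-\varepsilon$. For $|r|\ge r_0$ and $m\ge r_0^2$ we have $r\psi'\ge r_0^2$ and $\psi''\ge-1$, which is enough if $r_0$ is large. For $|r|\le r_0$ we have $\psi''\to2$ as $m\to\infty$.

Let $\vartheta$ be a cutoff equal to one on $[0,\frac12]$ and to zero beyond $1$. Define
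$$G=\sqrt N\,\Phi(H)+\vartheta(|z|/\delta)\,\big[\chi(y)-\psi(\sqrt N\,g)\big].$$
The sign of $g$ does not matter, because $\psi$ is even. The first three derivatives of $\psi$ are bounded, and so is $r\psi'$.

For $|z|\le\delta/2$ we apply (6). By the symmetry $z\mapsto-z$, the cross term $\Gamma(H,g)$ is $O(|z|)$. So (2), (12) and (13) give
$$e^{-G}Le^G\le-c\sqrt N|z|^2-2\varepsilon+C\big(|z|+\sqrt N|z|^3\big)+o(1).$$
For $|z|\ge\delta/2$ the same expansion gives the bound $-(c-C\delta)\sqrt N|z|^2+O(\ln N)$. In both bounds $c$ and $C$ are independent of $\delta$. Choosing $\delta$ small and then $N$ large completes the proof. ∎

### 2.6 Routes to extinction in the tagged game

We say that a target is reached *at cost $a$* from a set of states if the following holds uniformly on that set. With probability at least $e^{-(a+o(1))\sqrt N}$, the process reaches the target or loses a strategy within time $N$. Costs of successive steps add, by the strong Markov property.

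We use the following principle. Suppose $G=O(\sqrt N)$ and $Le^G\ge ce^G$ on a domain contained in a fixed compact part of the interior. Start at $x$, and suppose that

- $G\le G(x)+(a+o(1))\sqrt N$ at the wanted exits, and
- $G\le G(x)-c\sqrt N$ at all other exits.

Then the wanted exits are reached at cost $a$, and without extinction. Indeed, stopping the submartingale $e^{G-ct}$ at the exit or at time $N$ gives
$$1\le e^{(a+o(1))\sqrt N}\,\mathbb P_x(\text{wanted exit by time }N)+o(1).\tag{14}$$

Call a Lipschitz path $\varphi$ *admissible* if it is interior except possibly at its end, and $\|\dot\varphi-X(\varphi)\|_\varphi\le N^{-1/2}$ almost everywhere. Call $x$ *$\theta$-close* to $x'$ if $\|x-x'\|_{x'}^2\le\theta N^{-1/2}$.

**Lemma 5.** *There is a constant $C$ such that the following holds for each fixed $\theta>0$. Let $\varphi$ be an admissible path of duration at most $\theta\sqrt N$. From states $\theta$-close to its start, the states $C\theta$-close to its end are reached at cost $C\theta$. If $\varphi$ ends on the boundary, extinction occurs at cost $C\theta$.*

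*Proof.* We first show that from $x_k\le aN^{-1/2}$, extinction occurs at cost $Ca$.

In the Moran process, as long as $x_k\le1/2$, each individual of type $k$ is replaced by another type at rate at least $c$ and reproduces at rate at most $C$. With probability at least $e^{-Cn_k}$, all of them die within unit time without reproducing.

For the diffusion and large $\kappa$, the function $\exp[-\kappa Nx_k/(1-t)]$ gives a submartingale until $\tau$ or until $x_k=1/2$. Letting $t\to1$ yields $\mathbb P_x(\tau\le1)\ge e^{-\kappa Nx_k}-e^{-\kappa N/2}$.

Now let $t_*$ be the first time at which $\varphi$ ends or $\min_k\varphi_k\le KN^{-1/2}$. Put
$$u_k=x_k/\varphi_k-1,\qquad Z=\|x-\varphi\|_\varphi^2=\sum_k\varphi_ku_k^2.$$
Consider the tube $Z\le\rho N^{-1/2}$, $t<t_*$. The constants $\rho$ and $K\ge4\rho$ will be chosen below. In the tube, $|u_k|\le\sqrt{\rho/K}$ and $|\dot\varphi_k|\le C\varphi_k$. Also $\|X(x)-X(\varphi)\|_\varphi\le C\sqrt Z$. Hence
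$$(\partial_t+L)Z\le C\big(Z+\sqrt{Z/N}+1/N\big)\le C(Z+1/N).$$

A jump changes $NZ$ by $2(u_k-u_l)+(\varphi_k^{-1}+\varphi_l^{-1})/N$. Moreover $\sum_{k,l}\varphi_k\varphi_l(u_k-u_l)^2=2Z$. Suppose $\kappa\sqrt{\rho/K}\le1/8$, and use $e^{-a}\ge1-a+a^2/3$ for $|a|\le1$. This gives
$$e^{\kappa NZ}(\partial_t+L)e^{-\kappa NZ}\ge c\kappa^2NZ-C\kappa(NZ+1)-o(1).$$
For the diffusion the same inequality follows by differentiation. The constants $c,C$ do not depend on $\kappa,\rho,K$. Fix $\kappa$ so that the right side is at least a constant $-C_1$.

Optional stopping now gives
$$e^{-\kappa\theta\sqrt N}\le e^{C_1\theta\sqrt N}\big[\mathbb P(\text{stay in the tube until }t_*)+e^{-\kappa\rho\sqrt N}\big].$$
Take $\rho=(2+C_1/\kappa)\theta$, and let $K$ be a sufficiently large fixed multiple of $\rho$. The process then follows the path until $t_*$ at cost $C\theta$. At that time either the path has ended in the interior, or some $x_k\le2KN^{-1/2}$ and the first part of the proof applies. ∎

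Lemma 5 will be used near $p$ and near the boundary. In between we need the optimal cost.

**Lemma 6.** *Let $0<h_0<1<h_1$ and $\theta,\theta'>0$. Start $\theta'$-close to a point of the cycle at level $h_0$. The states $\theta$-close to a point of $\Pi\cap\{H\ge h_1-1\}$ are reached at cost $I+\theta+C\theta'$, where $C$ depends only on the game.*

*Proof.* On $\Pi$ let $\Sigma_{ij}=\Gamma(\zeta_i,\zeta_j)$, a positive definite matrix. We use the following facts about the periodic Riccati equation [15]. For $\varepsilon>0$,
$$\dot P+B^TP+PB-4P\Sigma P+\varepsilon\,\mathrm{Id}=0$$
has a unique positive definite periodic solution on each cycle. Its graph is the stable subspace of the linear system with matrix
$$\begin{pmatrix}B&-4\Sigma\\-\varepsilon\,\mathrm{Id}&-B^T\end{pmatrix}.$$
This system has no multipliers on the unit circle, and its stable exponents are those of $B-4\Sigma P$. Finally, $\zeta^TP\zeta$ is the minimum of $\int_0^\infty(\varepsilon|\zeta|^2+\frac14u^T\Sigma^{-1}u)\,dt$ subject to $\dot\zeta=B\zeta+u$.

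It follows that $P$ is smooth in $y$. The feedback $u=-B\zeta-\zeta$ shows that $\|P\|\le C$ for $H\le1$ and $\varepsilon\le1$.

Let $\lambda_1,\lambda_2$ be the real parts of the Floquet exponents of $B$. Then $\langle\operatorname{tr}B\rangle_h=\lambda_1+\lambda_2$. As $\varepsilon\to0$, continuity of the multipliers gives $\langle\operatorname{tr}(B-4\Sigma P)\rangle_h\to-|\lambda_1|-|\lambda_2|$. Therefore
$$\langle2\operatorname{tr}\Sigma P\rangle_h\to\Lambda(h),\tag{15}$$
uniformly on compact intervals of levels.

Take smooth functions $\beta(h)\ge1$ and $\Phi(h)$, with $\Phi$ increasing and $\Phi(h_0)=0$, such that
$$\Phi'^2D\ge\beta\,\langle2\operatorname{tr}\Sigma P\rangle_h+\varepsilon.$$
By (7) there is a smooth $\chi$ with $X_0\chi+\Phi'^2\Gamma(H)-2\beta\operatorname{tr}\Sigma P\ge\varepsilon$ on $\Pi$. Define
$$G=\sqrt N\,\Phi(H)+\chi(y)-N\beta(H)\,\zeta^TP\zeta$$
on the domain $h_0/2<H<h_1$, $|\zeta|^2<\rho N^{-1/2}$.

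We apply (6) with $b=O(1+\sqrt N|\zeta|)$, again using $\Gamma(H,\zeta_i)=O(|z|)$. Since $\beta\ge1$, the Riccati equation gives, for large $N$,
$$e^{-G}Le^G\ge\varepsilon+\varepsilon N|\zeta|^2-o\big(1+N|\zeta|^2\big)\ge\varepsilon/2.$$

Let $\beta=1$ except in a thin layer at $h_1$, where it rises to a value $\beta_1$. Whatever $\beta_1$ is, (15) allows $\Phi(h_1)\le I+\theta$, provided $\varepsilon$ is small and the layer is thin enough. At the starting point, $G\ge-(C\theta'+o(1))\sqrt N$.

There are three kinds of unwanted exits, and we make $G$ much smaller on each:

- For exits at $h_1$ that are not $\theta$-close to the point of $\Pi$ with the same $y$, take $\beta_1$ large.
- For exits at $h_0/2$, take $\Phi'$ large on $[h_0/2,3h_0/4]$.
- For exits through $|\zeta|^2=\rho N^{-1/2}$, take $\rho$ large.

Now (14) proves the lemma. ∎

## 3. Results

### 3.1 Symmetric games

**Theorem 1.** *Let $A$ be any symmetric matrix with $d\ge2$ strategies, and let $T$ be the quasi-stationary extinction time of the diffusion. As $N\to\infty$, the first applicable line of the table gives its order.*

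| | Condition | Extinction time |
|---|---|---|
| (i) | There is a strictly stable balanced state in the interior | $\ln T\asymp N$ |
| (ii) | There is a stable balanced state in the interior | $T\asymp N$ |
| (iii) | There is a strictly stable balanced state | $T\asymp N^{1/2}$ |
| (iv) | There is a stable balanced state | $T\asymp N^{1/3}$ |
| (v) | There is no stable balanced state | $T\asymp1$ |

*Proof.* Lemma 3 gives all the lower bounds on $T$. We prove the upper bounds.

In case (ii), $Q$ has a nonzero null vector in $V$, and Lemma 1 gives $\lambda\ge1/(4N)$. This includes $A=0$. For any other game, the density of $\nu$ differs from the neutral one by a factor between $e^{-CN}$ and $e^{CN}$. Hence $\lambda\ge e^{-CN}$ always, which settles (i).

In case (iii), if $Q$ takes a positive value on $V$, apply Lemma 1. Otherwise every balanced state is stable, so none is interior. Then Lemma 2(a), Lemma 2(c) and (8) apply.

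In case (iv), we claim that every stable state satisfies the hypothesis of Lemma 2(b). Suppose instead that $Av$ is constant for every null vector $v\in V_p$. Since $p$ is not strictly stable, a nonzero null vector exists. Move $p$ along it until another coordinate vanishes. The new state is balanced and stable, has the same property, and has smaller support. Repeating this ends at a strictly stable state, which case (iv) excludes. So Lemma 2(a), Lemma 2(b) and (8) apply.

Case (v) follows from Lemma 2(a) and (8). ∎

All five cases occur. For two strategies, with the payoffs $\mathcal T,\mathcal R,\mathcal S,\mathcal P$ of [1], the snowdrift game is in case (i) and the neutral game is in case (ii). The rest of the lines $\mathcal S=\mathcal P$ and $\mathcal T=\mathcal R$ is in case (iii), and all other games are in case (v). In [1] the law $\sqrt N$ is seen only on the half-lines bordering the snowdrift game. On the other two half-lines, a population started from equal abundances moves away from the balanced vertex.

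The new regime needs three strategies. The game
$$A=\begin{pmatrix}0&0&1\\0&0&-1\\1&-1&0\end{pmatrix}$$
has the single balanced state $(\frac12,\frac12,0)$. It is stable but not strictly stable, so $T\asymp N^{1/3}$.

For the loss of all strategies but one, the relevant time scale is the largest extinction time among the subgames. Here the two-strategy diagram contains the whole answer.

**Corollary.** *For the diffusion of any symmetric game, the largest extinction time among its subgames lies in the same regime as that of its slowest two-strategy subgame.*

*Proof.* A pair with $a_{kl}>\max(a_{kk},a_{ll})$ is in case (i), and then we are done. Suppose there is no such pair.

Suppose a subgame has a stable balanced state $p$ containing at least two strategies. Then $p$ maximizes $x^TAx$ on its face. So $p^TAp\ge a_{kk}$, and hence $p^TAp\ge a_{kl}$, for all $k,l$ in its support. Since $p^TAp$ is a weighted mean of these entries, they are all equal. Thus some pair is in case (ii), and $p$ is not strictly stable. In particular, no subgame is in case (i).

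If no such state exists, every subgame is in case (iii) or (v). A subgame in case (iii) has a balanced vertex, which remains balanced in each of its pairs containing that strategy. ∎

### 3.2 Games without symmetry

**Theorem 2.** *Consider the five-strategy game (1), with $s>0$ and $M+M^T$ negative definite. Suppose that $\Lambda$ is not identically zero. For the diffusion, and for the Moran process if $|a_{kl}|\le1/2$,*
$$\lim_{N\to\infty}\frac{\ln T}{\sqrt N}=I=\int_0^\infty\sqrt{\frac{\Lambda(h)}{D(h)}}\;dh\ \in(0,\infty).$$
*The same limit holds for $N^{-1/2}\ln\mathbb E_x\tau$, uniformly for $x$ in a compact subset of the interior.*

*Proof. Upper bound.* Consider the admissible paths
$$\dot\varphi=X(\varphi)\pm N^{-1/2}\frac{\varphi-p}{\|\varphi-p\|_\varphi}.$$
The derivative of $H$ in the direction $x-p$ is $\|x-p\|_x^2$. With the minus sign, (2) and (5) show that $H$ decreases at rate at least $N^{-1/2}\sqrt{e^H-1}$. With the plus sign, a path started in $\Pi$ stays there, and $H$ increases at least at that rate. A descending path that reaches $p$ can be joined to an ascending one by a very short admissible segment in $\Pi$.

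Fix $\theta>0$. Choose $h_0<1$ and $h_1>2$ so that the integral of $(e^h-1)^{-1/2}$ over $(0,h_0)\cup(h_1-1,\infty)$ is less than $\theta/3$. From any state, perform the following steps, omitting the first or second if its aim is already met.

1. Follow the descending path down to level $h_1$. By Lemma 5, $\{H\le h_1+1\}$ is reached at cost $C\theta$.
2. On $\{h_0<H<h_1+2\}$ take $G=-\eta\sqrt NH$ with $\eta=\theta/(h_1+1)$. By (2) and (6), $e^{-G}Le^G\ge\eta^2\Gamma(H)-o(1)\ge c$. By (14), $\{H\le h_0\}$ is reached at cost $\theta$, without extinction.
3. Follow the path down to $p$, and then up in $\Pi$ to level $h_0$. By Lemma 5 this costs $C\theta$.
4. Apply Lemma 6. This costs $I+C\theta$.
5. Follow the ascending path to the boundary. By Lemma 5, extinction occurs at cost $C\theta$.

Hence $\mathbb P_x(\tau\le5N)\ge e^{-(I+C\theta+o(1))\sqrt N}$ for all $x$. As $\theta$ is arbitrary, Section 2.3 gives the upper bound for $T$ and for $\mathbb E_x\tau$.

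*Lower bound.* Choose finitely many disjoint compact intervals $[h_j^-,h_j^+]$, $j=1,\dots,m$, in increasing order and contained in $\{\Lambda>0\}$. We call the corresponding ranges of $H$ bands. For small $\varepsilon$, let $\Phi_j$ and $G_j$ be given by Lemma 4, normalized by $\Phi_j(h_j^+)=\varepsilon$. Let $I_j>5\varepsilon$ be the increase of $\Phi_j$ across its band. By the choice of the bands and of $\varepsilon$, the sum $\sum_j(I_j-5\varepsilon)$ can be made arbitrarily close to $I$.

We must show that these barriers add. Let
$$F=2-e^{-K(H-h_1^-)}.$$
On $\{h_1^-\le H\le h_m^++1\}$ we have $1\le F\le2$, $XH\le0$ and $\Gamma(H)\ge c$. So $LF\le-c/N$ there, for a large fixed $K$.

Let $\vartheta_j(H)$ be a smooth cutoff that vanishes near $h_j^-$ and equals one where $\Phi_j\ge2\varepsilon-I_j$. Define $\Psi_j$ to be zero below band $j$, $\min\{\vartheta_je^{G_j},F\}$ within it, and $F$ above it. These definitions agree near the ends of the band. Call the part of the band where $\Phi_j\le3\varepsilon-I_j$ its *foot*. For large $N$ and $H\le h_m^++1$:

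- On the foot, $\Psi_j$ and $L\Psi_j$ are at most $e^{-(I_j-4\varepsilon)\sqrt N}$.
- Elsewhere, $L\Psi_j\le0$.
- Above the band, $L\Psi_j\le-c/N$.

For the diffusion, these inequalities are meant in the supermartingale sense, which is preserved by taking a minimum.

Put $c_m=1$ and $c_j=c_{j+1}e^{-(I_{j+1}-5\varepsilon)\sqrt N}$, and let $U=\sum_jc_j\Psi_j$. On the foot of band $j+1$, the negative term $c_jL\Psi_j$ outweighs the only positive term. Thus $LU\le0$ except on the first foot. There, both $U$ and $LU$ are at most
$$\epsilon_N=\exp\Big[-\sqrt N\sum_j(I_j-5\varepsilon)\Big].$$

The function $v=1-U$ therefore satisfies $Lv\ge-2\epsilon_Nv$ wherever it is positive. It is at most one, equals one below the first band, and is nonpositive above the last. By optional stopping, a process started below the first band stays in $\{H\le h_m^+\}$ up to time $t$ with probability at least $e^{-2\epsilon_Nt}$.

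This proves the lower bound for $T$, and for $\mathbb E_x\tau$ with $x$ below the first band. From any compact subset of the interior, step 2 with suitable $h_0,h_1$ reaches such states without extinction at arbitrarily small cost. The lower bound follows there as well. ∎

The hypothesis on $\Lambda$ is an open condition on $M$. It remains to show that it can be met.

**Proposition.** *If $\mu/s>0$ is sufficiently small, then $\Lambda\not\equiv0$ for the game*
$$A=\begin{pmatrix}-\mu&\mu&s+2\mu&s-2\mu&-s\\ \mu&-\mu&s-2\mu&s+2\mu&-s\\ -s-2\mu&-s+2\mu&-\mu&\mu&s\\ -s+2\mu&-s-2\mu&\mu&-\mu&s\\ s&s&-s&-s&0\end{pmatrix},\qquad M=\mu\begin{pmatrix}-1&2\\-2&-1\end{pmatrix}.$$

*Proof.* Rescale time so that $s=1$. As $h\to\infty$, the cycles approach the heteroclinic boundary triangle. Their period tends to infinity, while the time they spend outside fixed neighbourhoods of the corners stays bounded. For small $\mu$ we may therefore choose a cycle of period $3\ln4/\mu$.

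Use the time variable $\mu t$ and let $\mu\to0$. By cyclic symmetry, $y$ converges in $L^1$, after a time shift, to a step function that spends time $\ln4$ at each corner. At the third corner $B=0$. The monodromy matrix of $\dot\zeta=B\zeta$ thus converges, up to conjugation, to
$$\begin{pmatrix}1&3/2\\0&1/4\end{pmatrix}\begin{pmatrix}1/4&0\\-3/2&1\end{pmatrix}.$$
This matrix has trace $-7/4$ and determinant $1/16$, so it has an eigenvalue below $-1$. The same holds for the monodromy matrix when $\mu$ is small. ∎

## 4. Discussion

For symmetric games in the diffusion approximation, the classification by extinction times is complete, and the only exponents are $1/3$, $1/2$ and $1$. For general matrix games it misses a regime. The games of Theorem 2 maintain coexistence longer than any power of $N$, but not for an exponentially long time.

The formula for $I$ reflects the mechanism. Along the neutral cycles, $H$ diffuses with coefficient $D/N$. Where the cycles are transversally unstable, fluctuations throw the population off them at rate $\Lambda$, and selection then drives it back towards the centre. Crossing a layer of width $dh$ in time $t$ has a logarithmic cost of about $\Lambda t+N\,dh^2/(4Dt)$, whose minimum is $\sqrt{N\Lambda/D}\,dh$. Here an instability protects coexistence.

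Like the neutral games of [1], these games are not generic, and the regime occupies a region of payoffs that shrinks as $N$ grows. Its width is at least of order $N^{-1/2}$. An arbitrary change of the payoffs by at most $\eta N^{-1/2}$ adds $O(\eta)$ to $e^{-G}Le^G$ in Lemma 4, and leaves the proof of Lemma 5 intact. For small $\eta$, the lower bound with a single band still applies, as does Lemma 5 along the entire route to the boundary. Hence $\ln T\asymp\sqrt N$ persists.

Several questions are left open. We have proved Theorem 1 for the diffusion and its quasi-stationary lifetime, not for the Moran process or for a prescribed initial composition. We do not know whether fewer than five strategies can produce a stretched exponential, or which powers of $N$ other than $1/2$ can appear in its exponent.
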